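\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathptmx}
\usepackage[shortlabels]{enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Cone}{\mathcal{C}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\diag}{\operatorname{diag}}

\title{\textsc{Which finite games can be learned on every type space?}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We determine the finite games in which equilibrium can be approached whatever the players' information. A game has any finite number of players, actions and payoff states. A type space consists of a common prior on standard Borel sets of types, together with bounded additive private values. We prove that an irreducible game has ex ante approximate equilibria on every type space if and only if it is supermodular, pairwise zero-sum, or a potential game with non-interacting followers, each in a generalized sense defined by second differences of payoffs. In these classes, logit regularized Bayesian best response (RBBR) learning reduces regret to the order of the noise on every type space. This uses a specified initial condition in the first class and faster revision by the followers in the third. Every other irreducible game has a type space on which the regret of all measurable strategy profiles is bounded away from zero, so that no learning rule succeeds. Among irreducible games, the same three classes are those in which a continuous belief-based rule reaches approximate equilibrium in a bounded number of rounds on all finite type spaces with a given bound on private values. For reducible games, the existence criterion applies component by component.

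\bigskip
\noindent\textbf{Keywords}: Bayesian Strategies; Regularized Bayesian Best Response Learning; Approximate Equilibrium; Potential Games; Zero-sum Games; Supermodular Games.

\bigskip
\noindent\textbf{Mathematics Subject Classification}: 91A14, 91A22, 91A26, 91A27.
\end{abstract}

\newpage
\tableofcontents

\section{Introduction}

This paper identifies the finite games in which heterogeneous agents can learn to play approximately in equilibrium, however their types are distributed and correlated. The starting point is the regularized Bayesian best response (RBBR) dynamic of \cite{MR}, in which every type moves towards a smoothed best response. They study its convergence in Bayesian potential games and in Bayesian negative semidefinite games, assuming among other things that types lie in a compact set and that payoffs are Lipschitz in the type.

Two questions motivate our study. The first is what survives when nothing is assumed about the type space. The second is whether the list of games is an artefact of the method. Convergence theorems for learning keep returning to potential, zero-sum and supermodular games. A cycle of one dynamic in some other game does not explain this, because a different dynamic might do better. We look for an obstruction that applies to all learning rules at once.

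The model is as follows. We fix a game with finitely many players, actions and payoff states. A type space specifies a common prior over the state and the players' types, and gives each type a bounded private value for each of its own actions. The game thus describes how the players affect one another, and the type space describes what they know and what they privately prefer. A strategy profile is judged by its ex ante regret. We mostly consider irreducible games, in which every player influences every other, directly or indirectly.

Our main result, Theorem \ref{ThmMain}, singles out three classes of irreducible games. The first consists of supermodular games. The second contains the zero-sum polymatrix games. The third contains the potential games, the games between a team and adversaries who do not interact, and the $2\times m$ games with one payoff state. In these classes the logit RBBR dynamic reduces regret to the order of the noise, with an estimate that does not depend on the type space. We need a specified initial condition in the first class, and sufficiently fast revision by the adversaries, whom we call followers, in the third. For \emph{every} other irreducible game there is a type space on which regret is bounded away from zero over \emph{all} measurable profiles. Hence, if any procedure can approach equilibrium on all type spaces, so can RBBR learning with small noise. The boundary also appears on finite type spaces. There it separates the games that continuous belief-based rules can learn in a time independent of the number of types from those that they cannot. Our statements concern regret; we do not claim that trajectories converge in norm or that exact equilibria exist.

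The main difficulty is the converse. We first give a continuous recursion on a random tree that has no approximate measurable solution. To encode it in a prescribed game, one type must be able to read the action of another without affecting that type's incentives, although the game may offer only two-way interactions. We show that the interactions which can be simulated by inserting auxiliary types form closed convex cones. Either one-way reading can be simulated, or the second differences of the payoffs satisfy a sign condition or a proportionality condition. One proportional case, that of two opposed teams which both interact internally, lies outside the three classes and needs a second construction.

We now describe earlier work. Evolution in Bayesian games goes back to \cite{ES}; see also \cite{Zusai}. \cite{HS02,HS07} prove convergence of perturbed best responses in potential, zero-sum, stable and supermodular games, and our Lyapunov functions are adapted from theirs. The use of unequal learning speeds follows \cite{LC}. Local converses, concerning the stability of a given equilibrium under smoothed best responses, are due to \cite{HH} and \cite{SoMa}. The impossibility theorem of \cite{HM} concerns uncoupled dynamics in a particular family of games.

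Bayesian equilibria exist when information is absolutely continuous (\cite{MW}). They exist for arbitrary information in two-player zero-sum games (\cite{MS}), in supermodular games (\cite{Vives}) and in games with a concave potential (\cite{EH}). \cite{Simon} gave a game with no measurable equilibrium, and \cite{Hellman} one with no interim approximate equilibrium; see also \cite{HL}. The closest work is \cite{ST}. They construct a three-player game with no ex ante approximate equilibrium and ask whether two players suffice. Continuous rules without approximate measurable solutions appear in \cite{ST22}. These papers design the payoffs to fit the counterexample. We take the game as given and decide whether a counterexample exists. It turns out to exist already for matching pennies with two slightly different stakes.

The proof borrows several ideas. The tree recursion is a smooth relative of the parity rule of \cite{ST}, and we analyze it by the two-copy method of \cite{AB}. Simulation by auxiliary players comes from the complexity theory of equilibria (\cite{DGP}); \cite{CD} showed that networks of strictly competitive games are computationally hard. Games between a team and its adversaries are studied by \cite{vSK}, \cite{Ana} and \cite{HMN}. Our construction for two teams adapts the reduction of \cite{BC} for min-max optimization.

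Section \ref{SecPrelim} sets up the model. Section \ref{SecClasses} defines the three classes and states the main theorem. Section \ref{SecPositive} treats learning within these classes, Section \ref{SecNegative} the games outside them, and Section \ref{SecFinite} finite type spaces. The longer proofs are in the Appendix.

\section{Preliminaries}\label{SecPrelim}

\subsection{Basic notations}

For a finite set $A$, let $\Delta(A)$ be the set of probability vectors on $A$, and let $\R^A_0$ be the space of vectors whose coordinates sum to zero. An action is identified with its unit vector, and payoffs are extended multilinearly. We write $\clip_B$ for the projection of $\R$ onto $[-B,B]$, and $\clip=\clip_1$. Measurable functions that agree almost everywhere are identified, and $\|\cdot\|_p$ is the $L^p$ norm.

\subsection{Model}

A \textbf{game} $u$ consists of players $i=1,\dots,n$, finite action sets $S_i$, a finite set $\Theta$ of payoff states, and payoffs $u_i:\Theta\times\prod_jS_j\to\R$.

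\begin{definition}
A \textbf{type space} for $u$ consists of standard Borel spaces $\Omega_1,\dots,\Omega_n$, a probability measure $\xi$ on $\Theta\times\prod_i\Omega_i$, and bounded measurable \textbf{private values} $h_i:\Omega_i\to\R^{S_i}$. It is \textbf{finite} if every $\Omega_i$ is finite.
\end{definition}

A Bayesian strategy of player $i$ is a measurable map $\sigma_i:\Omega_i\to\Delta(S_i)$. Let $\Sigma$ be the set of profiles of Bayesian strategies. The payoff vector of type $\omega_i$ has coordinates
\[
\G_i(\sigma,\omega_i)_a:=\E\big[u_i(\theta,a,\sigma_{-i}(\omega_{-i}))\mid\omega_i\big]+h_i(\omega_i)_a,\qquad a\in S_i .
\]
This is a Bayesian population game with one population for each player. The \textbf{regret} of a profile is
\[
\Reg(\sigma):=\sum_i\E\Big[\max_a\G_i(\sigma,\omega_i)_a-\langle\sigma_i(\omega_i),\G_i(\sigma,\omega_i)\rangle\Big].
\]
The type space \textbf{has approximate equilibria} if $\inf_\Sigma\Reg=0$. This is the ex ante, or Harsanyi, notion. It allows a small mass of types to make large mistakes.

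\subsection{Learning}

Fix a noise parameter $\epsilon>0$. Regularization by the Shannon--Gibbs entropy gives the logit map $\mathcal L(g)_a=e^{g_a/\epsilon}/\sum_be^{g_b/\epsilon}$ and the regularized best response $\beta_i[\sigma](\omega_i)=\mathcal L(\G_i(\sigma,\omega_i))$. The \textbf{logit RBBR dynamic} with revision rates $\kappa_i\ge1$ is
\begin{equation}\label{RBBR}
\dot\sigma_i=\kappa_i\big(\beta_i[\sigma]-\sigma_i\big),\qquad i=1,\dots,n.
\end{equation}
The map $\beta$ is smooth on $L^\infty$ and takes values in $\Sigma$. Its Lipschitz constant on $\Sigma$ is bounded in terms of $u$ and $\epsilon$. Hence \eqref{RBBR} has a unique solution $(\sigma_t)_{t\ge0}$ in $\Sigma$ from each initial condition in $\Sigma$.

We also consider a much wider family of procedures.

\begin{definition}
A \textbf{belief-based rule} is a sequence of continuous maps $\Gamma_i^k$ and $\Pi_i^k$, with finite-dimensional arguments and values, that do not depend on the type space. On a given type space it generates memories and strategies by
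\[
\mathsf m_i^0=h_i,\qquad
\mathsf m_i^{k+1}=\E\big[\Gamma_i^k(\theta,\mathsf m_1^k,\dots,\mathsf m_n^k)\mid\omega_i\big],\qquad
\sigma_i^k=\Pi_i^k(\mathsf m_i^k)\in\Delta(S_i).
\]
The game is \textbf{uniformly learnable} if for all $\delta,H>0$ there are a rule and an integer $k_0$ such that $\min_{k\le k_0}\Reg(\sigma^k)\le\delta$ on every finite type space with private values bounded by $H$.
\end{definition}

Such a rule may use all players' payoff functions and may remember the whole past. Smooth fictitious play, exponential weights, optimistic gradient methods and logit level-$k$ reasoning are examples.

\section{Three classes of games}\label{SecClasses}

Give each unordered pair of distinct actions of a player an arbitrary orientation, and call the resulting pair $e=(a,b)$ a \textbf{switch} of that player. We identify $e$ with the vector $a-b$, and write $\partial_e\phi=\phi(a,\cdot)-\phi(b,\cdot)$. Throughout, $e$ and $e'$ in the expression $\partial_e\partial_{e'}$ are switches of distinct players $i$ and $j$, respectively. Thus $\partial_e\partial_{e'}u_i$ and $\partial_e\partial_{e'}u_j$ are functions of $(\theta,s_{-ij})$.

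We say that $e$ \textbf{acts on} $e'$ if $\partial_e\partial_{e'}u_j$ is not identically zero. In that case player $i$ \textbf{influences} player $j$. The game is \textbf{irreducible} if $n\ge2$ and the directed graph of influence is strongly connected. A switch is \textbf{influential} if it acts on some switch, \textbf{responsive} if some switch acts on it, and \textbf{relevant} if it is both.

\begin{definition}\label{DefClasses}
Let $u$ be irreducible. Each condition below is required for all relevant switches $e,e'$ of distinct players $i,j$, and at all $(\theta,s_{-ij})$.
\begin{enumerate}
\item[(S)] The game is \textbf{supermodular} if the switches can be oriented so that $\partial_e\partial_{e'}u_i\ge0$.
\item[(Z)] It is \textbf{pairwise zero-sum} if the relevant switches have positive weights $\lambda$ such that
\[
\lambda(e)\,\partial_e\partial_{e'}u_i=-\lambda(e')\,\partial_e\partial_{e'}u_j .
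\]
\item[(P)] It is a \textbf{potential game with followers} if the relevant switches have nonzero weights $\lambda$ such that
\[
\lambda(e)\,\partial_e\partial_{e'}u_i=\lambda(e')\,\partial_e\partial_{e'}u_j ,
\]
and no follower influences another follower. Here a \textbf{follower} is a player who has a switch of negative weight.
\end{enumerate}
\end{definition}

Orientations and weights are the same in all payoff states. The weights of a player's switches can differ only if the other players affect her incentives through a single real index; see Lemma \ref{LemReduced}(c).

\begin{example}
Among irreducible games, class (S) contains those with increasing differences for some linear orders on the actions. Class (Z) contains the zero-sum polymatrix games. Class (P) contains the weighted potential games of \cite{MoSh}, for which there are no followers. It also contains the games in which a team maximizes a common function while adversaries who do not influence each other minimize it. Finally, it contains the $2\times m$ games with one payoff state: give the single switch $e$ of player $1$ weight one, and put $\lambda(e')=\partial_e\partial_{e'}u_1/\partial_e\partial_{e'}u_2$. Fictitious play in $2\times m$ games is studied by \cite{Berger}.
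\end{example}

\begin{theorem}\label{ThmMain}
For an irreducible game $u$, the following statements are equivalent.
\begin{enumerate}[(i)]
\item The game belongs to one of the classes (S), (Z), (P).
\item For every $\epsilon>0$ there are revision rates such that, on every type space, some solution of \eqref{RBBR} satisfies $\limsup_{t\to\infty}\Reg(\sigma_t)\le\epsilon\sum_i\log|S_i|$.
\item The game is uniformly learnable.
\item Every type space has approximate equilibria.
\end{enumerate}
\end{theorem}
\begin{proof}
Theorem \ref{ThmPositive} gives (i)$\Rightarrow$(ii), and (ii)$\Rightarrow$(iv) is immediate. Theorem \ref{ThmFinite} gives (i)$\Rightarrow$(iii)$\Rightarrow$(iv). Theorem \ref{ThmNegative} gives (iv)$\Rightarrow$(i).
\end{proof}

\section{RBBR learning in the three classes}\label{SecPositive}

On a general type space we have no compact invariant set to work with. We therefore bound the total squared speed of the trajectory.

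\begin{theorem}\label{ThmPositive}
Let $u$ be irreducible and let $\epsilon>0$. Consider \eqref{RBBR} in any of the following cases.
\begin{enumerate}[(a)]
\item The game is in (S), all rates equal one, and the initial strategy of player $i$ is $\mathcal L(\G_i(o,\cdot)-q_i)$. Here $o$ is a fixed pure action profile, and $q_i\in\R^{S_i}$ is a suitable vector depending only on $u$.
\item The game is in (Z), all rates equal one, and the initial condition is arbitrary.
\item The game is in (P), the followers have a common rate $\kappa\ge\kappa_0(u,\epsilon)$, the other players have rate one, and the initial condition is arbitrary.
\end{enumerate}
There is a constant $C$, depending only on $u$, $\epsilon$ and the rates, such that on every type space
\begin{equation}\label{Energy}
\int_0^\infty\|\beta[\sigma_t]-\sigma_t\|_2^2\,dt\le C
\qquad\text{and}\qquad
\|\beta[\sigma_t]-\sigma_t\|_2\to0 .
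\end{equation}
Consequently $\limsup_{t\to\infty}\Reg(\sigma_t)\le\epsilon\sum_i\log|S_i|$.
\end{theorem}
\begin{proof}
See Appendix \ref{AppPositive}.
\end{proof}

\section{Games outside the three classes}\label{SecNegative}

\begin{theorem}\label{ThmNegative}
Suppose that an irreducible game belongs to none of the classes (S), (Z), (P). Then there are a type space and a number $\delta>0$ such that $\Reg(\sigma)\ge\delta$ for all $\sigma\in\Sigma$.
\end{theorem}
\begin{proof}
See Appendices \ref{AppTree}--\ref{AppNegative}.
\end{proof}

\begin{example}[\textbf{Matching pennies with uncertain stakes}]
Two players choose $a,b\in\{-1,1\}$ and receive $ab$ and $-\theta ab$. The state $\theta$ lies in $\{1,1+\eta\}$, where $\eta>0$. The two players' second differences have opposite signs, and their ratio depends on the state. So Theorem \ref{ThmNegative} applies, however small $\eta$ is. In particular, two players with two actions each suffice in the question of \cite{ST}.
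\end{example}

\begin{example}[\textbf{Two teams}]
Suppose that one team maximizes a common function, another team minimizes it, and the game is irreducible. If each team contains two members who influence each other, then Theorem \ref{ThmNegative} applies. Indeed, interaction across teams excludes (S), and interaction within a team excludes (Z). By Lemma \ref{LemSwitch}(c), weights as in (P) must be negative on one of the two teams, which excludes (P).
\end{example}

For bimatrix games of rank at least two, the third class yields nothing beyond potential and zero-sum games.

\begin{corollary}
Consider two players and one payoff state. Suppose that the restrictions of $u_1$ and $u_2$ to $\R_0^{S_1}\times\R_0^{S_2}$ both have rank at least two. Then every type space has approximate equilibria if and only if the game is in (S) or the two restrictions are proportional.
\end{corollary}
\begin{proof}
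The game is irreducible. By Lemmas \ref{LemSwitch}(a) and \ref{LemReduced}(c), weights as in (Z) or (P) are constant for each player. Lemma \ref{LemReduced}(b),(c) then shows that the restrictions are proportional. Conversely, proportional restrictions give (P) with at most one follower. Apply Theorem \ref{ThmMain}.
\end{proof}

We can also remove irreducibility from the existence criterion. Let $B$ be a strongly connected component of the influence graph with at least two players. Its \textbf{component game} has player set $B$ and state set $\Theta\times\prod_{j\notin B}S_j$, and it is irreducible.

\begin{corollary}
An arbitrary game has approximate equilibria on every type space if and only if each of its component games belongs to one of the classes (S), (Z), (P).
\end{corollary}
\begin{proof}
Suppose that a component game has a type space without approximate equilibria. Give each outside player $j$ the type $s_j$, with a private value that makes $s_j$ dominant by a margin of one. Along profiles with vanishing regret, these players choose $s_j$ with probability tending to one. The regret in the component game then vanishes too, which is impossible.

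Conversely, order all strongly connected components so that nobody influences a player in an earlier component. A player's regret does not depend on the strategies of those who do not influence her. Fix the strategies already chosen for earlier components, and arbitrary strategies for later ones. Drawing their actions produces a type space for the current component. Choose a profile of small regret there, or a best response if the component is a single player, and continue.
\end{proof}

\section{Learning on finite type spaces}\label{SecFinite}

Every finite type space has an equilibrium. The obstruction of Theorem \ref{ThmNegative} reappears there as an unbounded learning time.

\begin{theorem}\label{ThmFinite}
Every irreducible game in (S), (Z) or (P) is uniformly learnable. Every uniformly learnable game has approximate equilibria on every type space.
\end{theorem}
\begin{proof}
See Appendix \ref{AppFinite}.
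\end{proof}

\appendix
\section{Appendix}

\subsection{Preliminaries on switches}

In this subsection $u$ is irreducible. For $w\in\R_0^{S_i}$, let $P_iw$ and $\widehat P_iw$ be the vectors with coordinates
\[
\partial_{e'}u_i(\theta,w,s_{-ij})\qquad\text{and}\qquad\partial_{e'}u_j(\theta,w,s_{-ij}),
\]
respectively. The coordinates are indexed by a player $j\ne i$, a \emph{relevant} switch $e'$ of $j$, and $(\theta,s_{-ij})$. Let $Y_i$ be the range of $P_i$.

\begin{lemma}\label{LemSwitch}
\begin{enumerate}[(a)]
\item If $P_iw=0$, then $u_i(\theta,w,s_{-i})$ does not depend on $s_{-i}$. If $\widehat P_iw=0$, then $u_j(\theta,w,s_{-i})$ does not depend on $s_j$, for each $j\neq i$.
\item The responsive switches of $i$ span $\R_0^{S_i}$. The vectors $P_ie$ with $e$ relevant span $Y_i$.
\item Any two relevant switches are the first and last terms of a chain of relevant switches, each acting on the next.
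\end{enumerate}
\end{lemma}
\begin{proof}
Two nonconstant maps $\phi,\psi$ on a set always separate a common pair. To see this, take $a,b$ with $\phi(a)\ne\phi(b)$. If $\psi(a)=\psi(b)$, take $c$ with $\psi(c)\ne\psi(a)$; then one of the pairs $(a,c)$ and $(b,c)$ works. By irreducibility, the responsive switches of a player are the pairs separated by a nonconstant vector-valued map, and so are her influential switches.

(a) Suppose that $s_j\mapsto u_i(\theta,w,s_j,s_{-ij})$ is nonconstant. It separates a responsive switch of $j$, which is then influential as well. Hence $P_iw\ne0$. For the second assertion, exchange the words responsive and influential.

(b) The pairs separated by a nonconstant map form a connected graph, which gives the first assertion. If $0\ne z\in Y_i$, then $\langle P_ie,z\rangle\ne0$ for some influential switch $e$, and this switch is responsive. This gives the second.

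(c) Let $e_0$ and $e_*$ be the given switches. Choose players $i_1,\dots,i_k$, each influencing the next, such that $e_0$ acts on a switch of $i_1$ and a switch of $i_k$ acts on $e_*$. For $r=1,\dots,k$, choose a switch $e_r$ of $i_r$ on which $e_{r-1}$ acts, and which acts on a switch of $i_{r+1}$, or on $e_*$ if $r=k$. The first paragraph shows that this is possible.
\end{proof}

Suppose now that nonzero weights on the relevant switches satisfy
\begin{equation}\label{Weights}
\lambda(e)\,\partial_e\partial_{e'}u_i=\varsigma\,\lambda(e')\,\partial_e\partial_{e'}u_j
\end{equation}
for a fixed sign $\varsigma=\pm1$. Put $\lambda=0$ on the other switches. Let $\widetilde P_i$ be obtained from $\widehat P_i$ by multiplying each coordinate by $\varsigma\lambda(e')$. Fix a pure action profile $o$.

\begin{lemma}\label{LemReduced}
\begin{enumerate}[(a)]
\item We have $\widetilde P_ie=\lambda(e)P_ie$ for every responsive $e$. The range of $\widetilde P_i$ is $Y_i$.
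\item There are multi-affine maps $Z_i(\theta,\cdot):\prod_{j\ne i}Y_j\to Y_i$ such that, for mixed actions $\sigma_j$ and $f_j=\widetilde P_j(\sigma_j-o_j)$,
\[
u_i(\theta,w,\sigma_{-i})-u_i(\theta,w,o_{-i})=\langle P_iw,Z_i(\theta,f_{-i})\rangle,\qquad w\in\R_0^{S_i}.
\]
The Jacobian of $Z=(Z_1,\dots,Z_n)$ satisfies $DZ^{\mathsf T}=\varsigma\,DZ$.
\item If $\dim Y_i\ge2$, then all relevant switches of $i$ have the same weight $c$, and $\widetilde P_i=cP_i$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) For relevant $e$ the identity is \eqref{Weights}. If $e$ is not influential, both sides vanish. The statement about the range follows from Lemma \ref{LemSwitch}(b).

(b) By Lemma \ref{LemSwitch}(a), the left side vanishes for $w\in\ker P_i$, and it is unchanged when an element of $\ker\widetilde P_j$ is added to $\sigma_j$. This gives $Z_i$. For relevant $e,e'$, at pure profiles,
\begin{equation}\label{Jac}
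\langle\widetilde P_ie,D_jZ_i\,\widetilde P_je'\rangle=\lambda(e)\,\partial_e\partial_{e'}u_i
=\varsigma\,\langle\widetilde P_je',D_iZ_j\,\widetilde P_ie\rangle .
\end{equation}
The vectors $\widetilde P_ie$ with $e$ relevant span $Y_i$. Multi-affinity extends the identity to all $f$.

(c) Put $p_a=P_i(a-o_i)$ and $\tilde p_a=\widetilde P_i(a-o_i)$. If three points $p_a$ are not collinear, summing the identity in (a) around the triangle shows that its three sides have equal weights. Take a relevant switch $(a,b)$, of weight $c$, and let $r=\tilde p-cp$. Then $r_x=r_a=r_b$ whenever $p_x$ is off the line through $p_a$ and $p_b$. Fix one such $x$. If $p_y$ is on that line, it differs from $p_a$ or from $p_b$, say from $p_a$. The triangle $a,x,y$ then gives $r_y=r_a$. So $r$ is constant. Since $P_ie\neq0$ for relevant $e$, all these switches have weight $c$.
\end{proof}

\subsection{Proof of Theorem \ref{ThmPositive}}\label{AppPositive}

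Constants $c,C>0$ below do not depend on the type space. It suffices to prove that
\begin{equation}\label{BetaDot}
\int_0^\infty\Big\|\frac d{dt}\beta[\sigma_t]\Big\|_2^2\,dt\le C .
\end{equation}
Indeed, $r=\beta[\sigma]-\sigma$ satisfies $\frac d{dt}\|r\|_2^2\le-\|r\|_2^2+\|\frac d{dt}\beta\|_2^2$, so \eqref{BetaDot} implies \eqref{Energy}. A logit response loses at most $\epsilon\log|S_i|$. Therefore
\begin{equation}\label{RegBound}
\Reg(\sigma)\le\epsilon\sum_i\log|S_i|+C(1+\|h\|_\infty)\,\|\beta[\sigma]-\sigma\|_2,
\end{equation}
which gives the last assertion. We shall use the formula
\begin{equation}\label{DLogit}
D\mathcal L(g)[v]=\frac1\epsilon\sum_{e=(a,b)}\mathcal L(g)_a\,\mathcal L(g)_b\,\langle v,e\rangle\,e .
\end{equation}

\medskip\noindent\textit{Case (a).} Orient the switches as in (S). For relevant $e$, the vectors $P_ie$ and $\widehat P_ie$ are nonnegative and nonzero. Let $\mathcal K_i=\{w:\widehat P_iw\ge0\}$. Call $v\in\R^{S_i}$ \emph{increasing} if $\langle v,e\rangle\ge0$ for relevant $e$ and $\langle v,e\rangle=0$ for nonresponsive $e$. The remaining switches are not influential and lie in $\ker\widehat P_i$. So \eqref{DLogit} shows that $D\mathcal L(g)[v]\in\mathcal K_i$ for increasing $v$.

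If $w_j(\omega_j)\in\mathcal K_j$ almost surely for every $j$, then $D\G_i(\sigma)[w]$ is increasing. Hence $D\beta[\sigma]$ preserves the closed convex cone $\mathcal K$ of such profiles $w$.

Choose $q_i$ so that $\langle q_i,e\rangle$ is a large fixed multiple of the sum of the coordinates of $P_ie$. Then $\G_i(\sigma)-\G_i(o)+q_i$ is increasing for every $\sigma$. Integrating \eqref{DLogit} along a segment gives $\dot\sigma_0\in\mathcal K$. The function $w_t=e^t\dot\sigma_t$ solves $\dot w_t=D\beta[\sigma_t]w_t$, so its Picard series shows that it stays in $\mathcal K$. Thus every coordinate of $\widehat P_i(\sigma_{t,i}-o_i)$ is nondecreasing in $t$. These coordinates are bounded, whence $\int_0^\infty\|\widehat P_i\dot\sigma_{t,i}\|_1\,dt\le C$. By Lemma \ref{LemSwitch}(a),
\[
\Big\|\frac d{dt}\beta\Big\|_1\le C\sum_i\|\widehat P_i\dot\sigma_i\|_1 .
\]
Since $\frac d{dt}\beta$ is uniformly bounded, \eqref{BetaDot} follows.

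\medskip\noindent\textit{Reduced variables for (b) and (c).} Use Lemma \ref{LemReduced} and put
\[
f_i=\widetilde P_i(\sigma_i-o_i),\qquad z_i=\E[Z_i(\theta,f_{-i})\mid\omega_i],\qquad
Q_i(\omega_i,z)=\widetilde P_i\big(\mathcal L(\G_i(o,\omega_i)+P_i^*z)-o_i\big).
\]
Then $\dot f_i=\kappa_id_i$, where $d_i=Q_i(z_i)-f_i$. Also $\|\frac d{dt}\beta\|_2\le C\|\dot f\|_2$. It therefore suffices to bound $\int_0^\infty\|d\|_2^2\,dt$.

By \eqref{DLogit} and Lemma \ref{LemReduced}(a),
\[
D_zQ_i=\frac1\epsilon\sum_{e=(a,b)}\mathcal L_a\mathcal L_b\,\lambda(e)\,(P_ie)(P_ie)^{\mathsf T}.
\]
This matrix is symmetric. So $Q_i=\nabla_zW_i$ for a function with $W_i(\omega_i,0)=0$, whose gradient and Hessian are uniformly bounded.

Suppose that player $i$ has no negative weight, so that $W_i$ is convex and $\kappa_i=1$. Add to $W_i$ half the squared distance to a fixed ball containing $0$ and all possible values of $z_i$. This does not change the dynamic. It makes the conjugate $W_i^*$ bounded and Lipschitz on bounded sets, uniformly in $\omega_i$. Since $\nabla W_i$ is Lipschitz,
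\[
g_i:=\E\big[W_i(z_i)+W_i^*(f_i)-\langle z_i,f_i\rangle\big]\ge c\|d_i\|_2^2 .
\]
By convexity and the Fenchel equality, for almost every $t$,
\begin{equation}\label{Conj}
\frac d{dt}\E\,W_i^*(f_i)\le\E\big[W_i^*(Q_i(z_i))-W_i^*(f_i)\big]=\E\langle z_i,d_i\rangle-g_i .
\end{equation}

\medskip\noindent\textit{Case (b).} By \eqref{Conj}, $\dot g_i\le\E\langle d_i,\dot z_i\rangle-g_i$. Since $DZ$ is skew-symmetric,
\[
\sum_i\E\langle d_i,\dot z_i\rangle=\E\langle d,DZ\,d\rangle=0 .
\]
Hence $\sum_ig_i$, and with it $\|d\|_2^2$, is at most $Ce^{-t}$.

\medskip\noindent\textit{Case (c).} Let $I_-$ be the set of followers and $I_+$ the set of other players. Subscripts $\pm$ denote the corresponding blocks. Since $DZ$ is symmetric, $Z(\theta,\cdot)$ is a gradient. Since followers do not influence each other, its potential has the form
\[
\varphi(\theta,f_+)+\sum_{j\in I_-}\langle f_j,Z_j(\theta,f_+)\rangle .
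\]
Define the uniformly bounded quantity
\[
\mathcal V=\E\,\varphi(\theta,f_+)+\sum_{j\in I_-}\E\,W_j(z_j)-\sum_{i\in I_+}\E\,W_i^*(f_i)-\tfrac12\|d_-\|_2^2 .
\]
The derivative of the first two terms is
\[
\sum_{i\in I_+}\E\langle z_i,d_i\rangle+\sum_{j\in I_-}\E\langle d_j,\dot z_j\rangle .
\]
For a follower $j$ we have $\|\dot z_j\|_2\le C\|d_+\|_2$ and $\dot d_j=D_zQ_j\,\dot z_j-\kappa d_j$. With \eqref{Conj}, this gives
\[
\dot{\mathcal V}\ge c\|d_+\|_2^2-C\|d_+\|_2\|d_-\|_2+\kappa\|d_-\|_2^2,
\]
where $c$ and $C$ do not depend on $\kappa$. For large $\kappa$ the right side is at least $\frac c2\|d\|_2^2$. Integration completes the proof. \qed

\subsection{A recursion without approximate solutions}\label{AppTree}

Let $(X,\mu)$ be the space of labellings of the infinite rooted $12$-ary tree by independent uniform elements of $\{0,\pi/2,\pi,3\pi/2\}$. For $x\in X$, let $\ell(x)$ be the label of the root and let $x_1,\dots,x_{12}$ be the labelled subtrees. These thirteen variables are independent, and each $x_k$ has law $\mu$. Define
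\[
Tf(x):=\cos\Big(\ell(x)+\sum_{k=1}^{12}f(x_k)\Big).
\]

\begin{lemma}\label{LemTree}
Every measurable $f:X\to[-1,1]$ satisfies $\|f-Tf\|_2>1/10$.
\end{lemma}
\begin{proof}
Suppose not. Let $\mathcal F_d$ be generated by the labels at depth less than $d$. Under $\E_d$, let $x$ and $x'$ share these labels and be independent otherwise. By martingale convergence,
\[
D_d:=\E_d(f(x)-f(x'))^2=2\,\|f-\E[f\mid\mathcal F_d]\|_2^2\to0 .
\]
We show by induction that $D_d\ge1/4$ for all $d$. The function $Tf$ has mean zero and second moment $1/2$, so $\sqrt{D_0}\ge1-1/5$. Put
\[
c_d:=\E_d\,e^{\mathrm i(f(x)-f(x'))}=\E\big|\E[e^{\mathrm if}\mid\mathcal F_d]\big|^2\ge0 .
\]
Since $\cos t\le1-t^2/3$ for $|t|\le2$, the bound $D_d\ge1/4$ gives $c_d\le11/12$. The average of $(\cos(\ell+a)-\cos(\ell+b))^2$ over $\ell$ equals $1-\cos(a-b)$. Independence of the subtrees therefore gives
\[
\E_{d+1}(Tf(x)-Tf(x'))^2=1-c_d^{12}>\tfrac12 .
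\]
Hence $\sqrt{D_{d+1}}\ge1/\sqrt2-1/5>1/2$. This contradicts $D_d\to0$.
\end{proof}

\subsection{Networks}

Fix an irreducible game. A \textbf{link} from a relevant switch $e$ to a relevant switch $e'$ is a real matrix
\[
M=\begin{pmatrix}\delta&\alpha\\\gamma&\delta'\end{pmatrix}
\]
labelled by $(e,e')$. The two switches may belong to the same player, and may coincide. The \textbf{reverse} of $M$ is the link from $e'$ to $e$ obtained by exchanging $\alpha$ with $\gamma$ and $\delta$ with $\delta'$. A link with zero diagonal is written $(\alpha,\gamma)$. The \textbf{primitive} links join switches of distinct players $i,j$ and are those of the form
\[
(\alpha,\gamma)=\big(\partial_e\partial_{e'}u_i(\theta,s_{-ij}),\ \partial_e\partial_{e'}u_j(\theta,s_{-ij})\big).
\]

\begin{definition}
A \textbf{network} consists of the following data.
\begin{itemize}
\item A standard Borel space $V$ of nodes, with a finite measure $\varpi$. It is partitioned into measurable sets $V_e$ indexed by relevant switches. We call $e$ the role of the nodes in $V_e$.
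\item Nondecreasing responses $Q_x:\R\to\R$ for $x\in V$, which are jointly measurable, uniformly bounded and uniformly Lipschitz.
\item Finitely many links $M_k$ from $e_k$ to $e'_k$. Each carries a measure $\nu_k$ on $V_{e_k}\times V_{e'_k}$ whose marginals are at most a constant multiple of $\varpi$.
\end{itemize}
The \textbf{field} $Kf$ of a bounded measurable function $f$ on $V$ is defined by requiring, for all bounded measurable $\phi$,
\[
\int\phi\,Kf\,d\varpi=\sum_k\int\begin{pmatrix}\phi(x)&\phi(y)\end{pmatrix}M_k\begin{pmatrix}f(x)\\f(y)\end{pmatrix}d\nu_k(x,y).
\]
The network is \textbf{hard} if $\inf_f\|f-Q(Kf)\|_1>0$. A set of links is \textbf{tame} if no network built from its members is hard.
\end{definition}

We write $f\approx g$ for sequences of functions whose difference tends to zero in $L^1$, and we suppress the index. A network is hard exactly when it has no \textbf{approximate solution} $f\approx Q(Kf)$. The operator $K$ is bounded on $L^1$ and on $L^\infty$. Replacing $f$ by $Q(Kf)$, we may therefore assume that an approximate solution has $f(x)$ in the range of $Q_x$.

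\begin{lemma}\label{LemRealize}
If every type space has approximate equilibria, then the set of primitive links is tame.
\end{lemma}
\begin{proof}
Take a network of primitive links. Rescaling $f$ and the responses, we may assume that $|Q|\le1$. If all $\nu_k$ vanish, the network has a solution. Otherwise multiply $\varpi$ and the $\nu_k$ by one constant so that the $\nu_k$ have total mass one.

Draw $(k,x,y)$ according to these measures. The link $M_k$ comes from some $(\theta,s_{-ij})$, and we take this $\theta$ as the state. Players $i$ and $j$ receive the types $(x,U)$ and $(y,U')$, where $U,U'$ are independent uniform variables on $[-1,1]$. Each other player $l$ receives the type $s_l$. A type $(x,U)$ is \emph{permitted} the two actions in the role of $x$, and a type $s_l$ is permitted only $s_l$. All other actions will have private values so low that they are dominated by a margin of one.

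Consider a profile that uses only permitted actions. For a node $x$ of role $(a,b)$, let $f(x)$ be the mean over $U$ of the probability of $a$ minus the probability of $b$. Let $\rho$ be the density with respect to $\varpi$ of the sum of all marginals of the $\nu_k$; it is bounded. On $\{\rho=0\}$ we have $Kf=0$, and the values of $f$ there do not affect $Kf$. We set $f=Q_x(0)$ on this set. Elsewhere, the gain of $a$ over $b$ before private values is
\[
\tfrac12z(x)+c(x),\qquad z=Kf/\rho .
\]
Here $c$ is bounded and does not depend on the profile, and $|z|\le B$ for a constant $B$ depending only on $u$.

The functions $\widehat Q_x(z)=Q_x(\rho(x)z)$ have a common Lipschitz constant $\Lambda$. Define
\[
t(x,U)=\sup\{z\in[-B-1,B+1]:\widehat Q_x(z)\le U\},\qquad\sup\emptyset=-B-1 .
\]
Give $b$ the private value $0$, and give $a$ the private value $-c(x)-t(x,U)/2$. The gain of $a$ over $b$ becomes $(z-t)/2$. This completes the definition of the type space.

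If $|\widehat Q_x(z)-U|\ge\eta>0$, then $z-t$ has the sign of $\widehat Q_x(z)-U$ and has absolute value at least $\min(1,\eta/\Lambda)$. The mean of $\operatorname{sign}(\widehat Q_x(z)-U)$ over $U$ is $\widehat Q_x(z)$. Consequently
\[
\int|f-Q(Kf)|\,\rho\,d\varpi\le2\eta+C_\eta\Reg(\sigma).
\]

Take profiles with vanishing regret. They use forbidden actions with vanishing probability, so we may modify them to use only permitted actions while the regret still vanishes. By the last display, $f-Q(Kf)\to0$ in $\varpi$-measure. Since these functions are bounded, $f\approx Q(Kf)$.
\end{proof}

From now on assume that every type space has approximate equilibria. A network uses only finitely many links. By Zorn's lemma, the primitive links are therefore contained in a \emph{maximal} tame set $\M$. Write $\M(e,e')$ for its links from $e$ to $e'$.

\begin{lemma}\label{LemClosure}
\begin{enumerate}[(a)]
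\item The set $\M$ is closed under reversal. Each $\M(e,e')$ is a closed convex cone containing $\diag(-1,0)$ and $\diag(0,-1)$.
\item If $M_1\in\M(e,e'')$, $M_2\in\M(e'',e')$ and $D>\max(0,-\delta_1'-\delta_2)$, then
\[
M_1*_DM_2:=\begin{pmatrix}\delta_1+\alpha_1\gamma_1/D&\alpha_1\alpha_2/D\\ \gamma_1\gamma_2/D&\delta_2'+\alpha_2\gamma_2/D\end{pmatrix}\in\M(e,e').
\]
\end{enumerate}
\end{lemma}
\begin{proof}
By maximality, a link $M$ belongs to $\M$ if every hard network built from $\M\cup\{M\}$ can be converted into a hard network built from $\M$. We may assume that $M$ occurs once, with measure $\nu$.

(a) For reversal, positive multiples and sums, we transpose, rescale or duplicate $\nu$. A sufficiently small change of $M$ preserves hardness, because approximate solutions may be taken uniformly bounded. This gives closedness.

The link $\diag(-1,0)$ contributes $-d(x)f(x)$ to the field, where $d\ge0$ is bounded. Delete it, and replace $Q_x(z)$ by the unique root $t$ of $t=Q_x(z-d(x)t)$. This root is measurable, bounded, nondecreasing and uniformly Lipschitz in $z$. An approximate solution of the new network is one of the old network. Reversal gives $\diag(0,-1)$.

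(b) By (a) we may assume that $\bar\delta:=\delta_1'+\delta_2\le0$. Replace the link $M_1*_DM_2$ by new nodes $w=(x,y)$ of role $e''$, with measure $\nu$. Join $x$ to $w$ by $M_1$, and join $w$ to $y$ by $M_2$, in both cases along $\nu$. Give $w$ the response $z\mapsto\clip_B(z/(D+\bar\delta))$. With $v=\gamma_1f(x)+\alpha_2f(y)$, the residual at $w$ is the value at $t=f(w)$ of
\[
t\mapsto t-\clip_B\Big(\frac{v+\bar\delta t}{D+\bar\delta}\Big).
\]
This function has slope at least one. The values $v$ are bounded independently of $B$, so for large $B$ it vanishes at $t=v/D$. An approximate solution therefore satisfies $f(w)\approx v/D$. Substituting this into the fields at $x$ and $y$ yields an approximate solution of the old network.
\end{proof}

Let $\Cone(e,e')\subseteq\R^2$ be the closed convex cone of links in $\M(e,e')$ with zero diagonal. A \textbf{walk} is a sequence of consecutive links $(\alpha_r,\gamma_r)$ from these cones. Its \textbf{vector} is $(\prod_r\alpha_r,\prod_r\gamma_r)$. A switch $e$ is \textbf{free} if some $\Cone(e,e'')$ contains a vector with $\alpha\gamma>0$.

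\begin{lemma}\label{LemCones}
\begin{enumerate}[(a)]
\item If $e$ and $e'$ are free, then $\Cone(e,e')$ contains the vector of every walk from $e$ to $e'$.
\item The cone $\Cone(e,e')$ contains the vector of every walk of length three from $e$ to $e'$ with $\alpha_2\gamma_2\le0$.
\item If $\Cone(e,e')$ contains a vector with $\alpha\gamma<0$, then it is a full line. In every case it is contained in a line, in $\R_+^2$, or in $-\R_+^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Composing a link $(\alpha,\gamma)$ with the zero link gives $\diag(\alpha\gamma/D,0)$. So $\M(e,e')$ contains all diagonal matrices. Compose the links of the walk with large values of $D$, cancel the diagonal, and rescale.

(b) Compose the three links, first with $D=\eta>0$ and then with $D=\eta-\alpha_2\gamma_2/\eta$. After multiplication by $\eta^2-\alpha_2\gamma_2>0$, the result is
\[
\begin{pmatrix}\eta\alpha_1\gamma_1&\alpha_1\alpha_2\alpha_3\\ \gamma_1\gamma_2\gamma_3&\eta\alpha_3\gamma_3\end{pmatrix}.
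\]
Let $\eta\to0$.

(c) We first show that $\Cone(e,e')\ne\R^2$. Suppose otherwise, and take three copies of $(X,\mu)$ as nodes. The first has role $e$ and carries a function $f$. The other two have role $e'$ and carry $g_+$ and $g_-$. Links $(0,1)$ along the pairs $(x_k,x)$ produce the field $\sum_kf(x_k)$ on the last two copies. Links $(\pm1,0)$ along the pairs $(x,x)$ produce the field $g_+-g_-$ on the first copy. Use the responses $\clip(z)$, $z+\cos(\ell(x)+z)$ and $z$, respectively, extended as constants beyond the ends of $[-12,12]$. An approximate solution satisfies $f\approx Tf$. By Lemma \ref{LemTree} the network is hard, which contradicts tameness.

Suppose that $v=(\alpha,\gamma)\in\Cone(e,e')$ has $\alpha\gamma<0$, and let $w\in\Cone(e,e')$. Apply (b) to $v$, its reverse, and $w$. This gives $\alpha\gamma\,w\in\Cone(e,e')$. So the cone is a linear subspace, and hence a line.

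If there is no such $v$, the cone lies in $\R_+^2\cup-\R_+^2$. Either it is contained in a line, or its interior is nonempty and connected and so lies in one quadrant.
\end{proof}

\subsection{Two opposed teams}

The next lemma excludes the one remaining configuration. Its idea is taken from \cite{BC}. A bit is stored in the distance between a minimizing and a maximizing variable, and a range of quadratic penalties offsets the force exerted by those who read the bit.

\begin{lemma}\label{LemTeams}
There do not exist switches $e_+,e_-$ and numbers $\lambda(e_+)>0>\lambda(e_-)$ such that
\[
t\,\big(1/\lambda(e),\,1/\lambda(e')\big)\in\Cone(e,e')\qquad\text{for all }t\in\R\text{ and all }e,e'\in\{e_+,e_-\}.
\]
\end{lemma}
\begin{proof}
Suppose that they exist. Consider a system defined like a network, but with symmetric links $(t,t)$, and with a nondecreasing response on one part of the nodes and a nonincreasing response on the other. Give these parts the roles $e_+$ and $e_-$. Replacing the links by those in the statement divides the field at each node by the weight of its role. So the system is equivalent to a network built from $\M$. It therefore suffices to construct such a system with no approximate solution.

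\medskip\noindent\textit{Step 1: a min-max problem.} Fix a smooth $\chi:\R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Let $L$ be large, and let
\[
V_0=X\times\{1,\dots,40\}\times[-L,L]\times X
\]
carry the product of $\mu$, counting measure, Lebesgue measure and $\mu$. The variables are functions $a,b:V_0\to[-1,1]$. For fixed first three coordinates $(x,j,m)$, regard $a$, $b$, $y=a-b$ and $F=a-Ta$ as functions of the last coordinate. In Steps 1 and 2, norms and inner products without subscripts are those of $L^2(\mu)$ in this coordinate. Put
\begin{gather*}
N_j(x)=\int_{-L}^L\|y\|^2\,dm,\qquad H_j(x)=\int_{-L}^L\langle F,y\rangle\,dm,\\
z=-1+\frac1{20}\sum_j\chi(10^6N_j),\qquad \tau=20(Tz+1),\qquad s_j=\chi(\tau-j+1).
\end{gather*}
Thus $z:X\to[-1,1]$ and $\tau:X\to[0,40]$. Define
\[
\Phi(a,b)=\sum_j\int_X\Big(s_jH_j+\int_{-L}^L\frac m2\,\|y\|^2\,dm\Big)d\mu(x).
\]
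Its gradients in $L^2(V_0)$ are
\[
\nabla_a\Phi=s_j\big(F+y-DT(a)^*y\big)+(m+R_j)\,y,\qquad
\nabla_b\Phi=-s_jF-(m+R_j)\,y,
\]
where $R_j$ is the function of $x$ given by
\begin{equation}\label{Reaction}
R_j=2\cdot10^6\,\chi'(10^6N_j)\;DT(z)^*\Big[\sum_k\chi'(\tau-k+1)H_k\Big].
\end{equation}
The operators $DT(\cdot)^*$ have norm at most $12$ on every $L^p(\mu)$. For fixed $L$, the gradients are thus uniformly bounded. Moreover $\|y\|\le2$, $\|F\|\le2$ and $\|F+y-DT(a)^*y\|\le28$.

\medskip\noindent\textit{Step 2: for large $L$, there is no sequence with}
\begin{equation}\label{MinMax}
a\approx\clip(a-\nabla_a\Phi),\qquad b\approx\clip(b+\nabla_b\Phi).
\end{equation}
Suppose that there is one. The variational inequality for a projection gives nonnegative functions $\eta=\eta(x,j,m)$, tending to zero in $L^1$, such that
\begin{equation}\label{VI}
\langle\nabla_a\Phi,a-a'\rangle\le\eta,\qquad\langle\nabla_b\Phi,b'-b\rangle\le\eta
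\end{equation}
for all measurable $a',b':X\to[-1,1]$. Write $\bar m=m+R_j(x)$. Taking $a'=b$ when $\bar m\ge0$, and $b'=a$ when $\bar m<0$, gives
\begin{equation}\label{Upper}
|\bar m|\,\|y\|^2\le56\,s_j+\eta .
\end{equation}

We first bound $R_j$. We have $\int_{-L}^L|\bar m|^{-1/2}dm\le4\sqrt L$, whatever the value of $R_j(x)$. Applying \eqref{Upper} where $\eta\le1$, we obtain
\[
|H_j|\le8\sqrt{57L}+4\int_{-L}^L\eta\,dm .
\]
By \eqref{Reaction}, $|R_j|$ is at most $C\sqrt L$ plus a function tending to zero in $L^1$, where $C$ does not depend on $L$. We fix $L$ so that $C\sqrt L\le L-2$. Outside a set of $x$ of vanishing measure, the interval $\{m:|\bar m|\le1\}$ then lies in $[-L,L]$ for every $j$.

Where $s_j=0$, inequality \eqref{Upper} gives $N_j\le8r+r^{-1}\int\eta\,dm$ for every $r>0$. Hence $N_j\mathbf 1_{\{s_j=0\}}\to0$ in measure.

Where $s_j=1$ and $|\bar m|\le1$, take $b'=Ta$ in \eqref{VI}. Since $b'-b=y-F$, this gives $\|F\|^2\le6\|y\|+\eta$. By Lemma \ref{LemTree}, $\|F\|^2>1/100$. So $\|y\|\ge10^{-3}$ whenever $\eta\le1/250$. Outside a set of $x$ of vanishing measure, this bound on $\eta$ holds on at least half of the interval $\{|\bar m|\le1\}$, and then $N_j\ge10^{-6}$.

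We have shown that $\chi(10^6N_j)-s_j$ tends to zero in measure on the set where $s_j\in\{0,1\}$. Now $s_j=1$ for $j\le\tau$, and $s_j=0$ for $j\ge\tau+1$. Hence $|z-Tz|\le1/20$, up to a bounded error that tends to zero in measure. This contradicts Lemma \ref{LemTree}, applied to $z$.

\medskip\noindent\textit{Step 3: conversion to a symmetric system.} By Step 2, the $L^1$ residual in \eqref{MinMax} has a positive infimum. Replace $\chi$ and $\cos$ by polynomials that are close to them in $C^1$ on a large compact interval. By the chain rule, the gradients change by a uniformly small amount, so the infimum stays positive. Call the new functional $\widetilde\Phi$, and put
\[
\Psi=\widetilde\Phi-\tfrac12\|a\|_{L^2(V_0)}^2+\tfrac12\|b\|_{L^2(V_0)}^2 .
\]
There is then no sequence with $a\approx\clip(-\nabla_a\Psi)$ and $b\approx\clip(\nabla_b\Psi)$.

Regard $f=(a,b)$ as one function on the disjoint union $V_1$ of two copies of $V_0$. Expand $\Psi$, writing each product of integrals as an integral over a product space. By polarization, write each monomial as a linear combination of powers of linear forms. Up to a constant, we obtain a finite sum
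\[
\Psi(f)=\sum_k\int_{A_k}c_k(w)\,\zeta_k(w)^{d_k}\,dw,\qquad
\zeta_k(w)=\sum_rt_{kr}\,f(v_{kr}(w)).
\]
Here $d_k\ge1$, the inner sums are finite, $c_k$ is bounded, and $A_k$ is a finite product of copies of $X$ and $[-L,L]$. Each map $v_{kr}:A_k\to V_1$ fixes $j$, selects three distinct coordinates of $w$, and possibly passes to subtrees. The image of $dw$ under it is therefore at most a constant multiple of the measure on $V_1$.

Add two copies of each $A_k$ as nodes. Join both copies of $w$ to $v_{kr}(w)$ by the symmetric link $(t_{kr},t_{kr})$, for every $r$. Both copies then have the field $\zeta=\zeta_k(w)$, which lies in a fixed bounded interval. On that interval, give them the responses
\[
c_k(w)\,d_k\,\zeta^{d_k-1}+\Lambda\zeta\qquad\text{and}\qquad-\Lambda\zeta,
\]
extended as constants beyond its ends. For large $\Lambda$, the first is nondecreasing and the second is nonincreasing. Give the nodes carrying $a$ the response $\zeta\mapsto\clip(-\zeta)$, and those carrying $b$ the response $\clip$. Along an approximate solution, the field on $V_1$ is $\approx\nabla\Psi(f)$. So no approximate solution exists.
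\end{proof}

\subsection{Proof of Theorem \ref{ThmNegative}}\label{AppNegative}

We continue to assume that every type space has approximate equilibria, and we show that the game is in (S), (Z) or (P). Call a walk of primitive links \emph{directed} if all its $\gamma_r$ are nonzero. By Lemma \ref{LemSwitch}(c), there is a directed walk from any relevant switch to any other.

\medskip\noindent\textit{Case 1: no switch is free.} By Lemma \ref{LemCones}(b) and induction, each $\Cone(e,e')$ contains the vectors of all walks of odd length from $e$ to $e'$. By Lemma \ref{LemCones}(c), each such cone is contained in a line, since a two-dimensional cone in $\pm\R_+^2$ contains a vector with $\alpha\gamma>0$.

Suppose that $(0,\gamma)$ is a nonzero primitive link from $e$ to $e'$. Take a directed walk from $e'$ to $e$. If its length is odd, its reverse gives a vector in $\Cone(e,e')$ with nonzero first coordinate, which is not collinear with $(0,\gamma)$. If its length is even, we obtain a closed walk of odd length with a nonzero vector $(0,\gamma')\in\Cone(e,e)$. This is not collinear with its reverse $(\gamma',0)$. Both possibilities are excluded. By reversal, every nonzero primitive link therefore has $\alpha\gamma\ne0$, and hence $\alpha\gamma<0$.

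Let $W$ be a closed walk of nonzero primitive links, and let $v$ be its first link. The walks $v$ and $WWv$ have odd length and the same ends, so their vectors are collinear. Hence the vector of $W$ has $|\alpha/\gamma|=1$. Fix a relevant switch $e_0$. Define $\lambda(e)$ as the value of $|\alpha/\gamma|$ for any walk of nonzero primitive links from $e_0$ to $e$; this does not depend on the walk. Every primitive link from $e$ to $e'$ then satisfies $\lambda(e)\alpha=-\lambda(e')\gamma$. The game is in (Z).

\medskip\noindent\textit{Case 2: some switch $e_0$ is free.} By Lemma \ref{LemCones}(a), the cone $\Cone(e_0,e_0)$ contains the vectors of all closed walks at $e_0$. A link with $\alpha\gamma>0$, followed by its reverse, shows that it contains $(1,1)$. By Lemma \ref{LemCones}(c), it lies in $\R_+^2$ or in the line $\alpha=\gamma$.

Suppose that it lies in $\R_+^2$. Give each relevant switch $e$ the sign of $\prod_r\gamma_r$ along a directed walk from $e_0$ to $e$. Appending a fixed directed walk back to $e_0$ shows that this sign is well defined. After the negative switches are reoriented, every primitive link has $\gamma\ge0$, and by reversal $\alpha\ge0$. The game is in (S).

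Suppose instead that it lies in the line $\alpha=\gamma$. A primitive link with $\gamma\ne0$ lies on a closed directed walk at $e_0$, so it has $\alpha\ne0$. The converse holds by reversal. Define $\lambda(e)$ as the value of $\alpha/\gamma$ for any walk of nonzero primitive links from $e_0$ to $e$. This is again well defined, and it gives \eqref{Weights} with $\varsigma=1$.

Assume that one nonzero primitive link joins two switches of positive weight, and that another joins two switches of negative weight. Both links have $\alpha\gamma>0$. So there are free switches $e_+,e_-$ with $\lambda(e_+)>0>\lambda(e_-)$. A directed walk from $e_+$ to $e_-$ has as its vector a nonzero multiple of $(1/\lambda(e_+),1/\lambda(e_-))$. By Lemma \ref{LemCones}(a),(c), the cone $\Cone(e_+,e_-)$ contains all real multiples of this vector. Going out and back along such links shows that $\Cone(e_+,e_+)$ and $\Cone(e_-,e_-)$ contain all real multiples of $(1,1)$. This contradicts Lemma \ref{LemTeams}.

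Replacing $\lambda$ by $-\lambda$ if necessary, we conclude that no nonzero primitive link joins two switches of negative weight. If player $i$ has such a switch, then the vectors $\widetilde P_ie$ with $\lambda(e)<0$ span $Y_i$. This is clear if $\dim Y_i=1$, and it follows from Lemmas \ref{LemSwitch}(b) and \ref{LemReduced}(c) otherwise. By \eqref{Jac}, $D_jZ_i=0$ for any two such players $i$ and $j$. They therefore do not influence each other, and the game is in (P). \qed

\subsection{Proof of Theorem \ref{ThmFinite}}\label{AppFinite}

Let the game be in one of the three classes, and fix $\delta,H>0$. Choose $\epsilon$ with $\epsilon\sum_i\log|S_i|\le\delta/4$. Take the rates and the initial condition from Theorem \ref{ThmPositive}, starting from $o$ in cases (b) and (c). By \eqref{Energy} and \eqref{RegBound}, there is a time $t_0$ such that $\min_{t\le t_0}\Reg(\sigma_t)\le\delta/2$ on every type space with private values bounded by $H$.

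The vector field of \eqref{RBBR} and the regret are bounded and Lipschitz in $L^\infty$, uniformly over these type spaces. An Euler scheme with a sufficiently small fixed step therefore reaches regret at most $\delta$ within a fixed number of steps. This scheme is a belief-based rule. After preliminary rounds that compute the initial condition, a type remembers its private values, its current mixed action and its current payoff vector. The next memory is a conditional expectation of a continuous function of the state and the current memories. This proves the first assertion.

Now let the game be uniformly learnable. Fix $\delta>0$ and any type space, with private values bounded by $H$, and take the corresponding rule and integer $k_0$. Choose increasing finite partitions $\mathcal P_i^r$ that generate the Borel sets of $\Omega_i$. Their cells form a finite type space with private values $\E[h_i\mid\mathcal P_i^r]$, which are again bounded by $H$.

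If $\phi^r\to\phi$ in $L^1$, then $\E[\phi^r\mid\mathcal P_i^r]\to\E[\phi\mid\omega_i]$ in $L^1$, by martingale convergence. In each round the memories are bounded uniformly in $r$, and the maps of the rule are continuous. By induction on $k$, the memories, strategies and payoff vectors on the finite type spaces converge in $L^1$ to those on the original type space. The regrets in the finitely many rounds $k\le k_0$ converge as well. Hence $\min_{k\le k_0}\Reg(\sigma^k)\le\delta$ on the original type space. Since $\delta$ was arbitrary, that type space has approximate equilibria. \qed

\end{document}
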